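\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\STAB}{\mathrm{STAB}}
\newcommand{\Rc}{R^{\mathrm{c}}}

\begin{document}
\title{The Price of Learning without Information Exchange\\ in Smooth Strongly Monotone Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider strongly monotone games in which each player sees only noisy values of its own cost. Li, Sheng, Peng and Wang showed that such players can learn the Nash equilibrium without communicating. We determine how many more plays this can take than learning with a center. The costs have bounded third derivatives, the noise is Gaussian, the players share a clock, and all bounds are for a large number $T$ of plays. Let $d$ be the total number of decision variables. We give one algorithm without communication that reaches in $O(dT)$ plays the local minimax mean squared error that a center reaches in $T$ plays. This holds near every game with an interior equilibrium and a factor two of slack in the smoothness bound. For any two or more players, of any dimensions, we construct a class of games on which every algorithm without communication loses a factor of order $d$. On this class, $b$ broadcast bits reduce the factor to exactly the order $\max\{1,d/2^b\}$. In contrast, a center gains only a constant factor in the worst case over games with a given monotonicity modulus, gradient bound and interaction graph. There the optimal error has order $T^{-2/3}$, with a coefficient given by a minimum over the stable set polytope of the graph.
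\end{abstract}

\section{Introduction}\label{sec:intro}
Firms in a market and users of a network often know neither their cost functions nor the actions of their rivals. Each of them can only try an action and record a noisy cost. For strongly monotone games this feedback suffices to find the Nash equilibrium. Bravo, Leslie and Mertikopoulos~\cite{bravo} obtained mean squared error $O(T^{-1/3})$ after $T$ plays, and Drusvyatskiy, Fazel and Ratliff~\cite{dfr} obtained $O(T^{-1/2})$ under an additional smoothness condition.

Li, Sheng, Peng and Wang~\cite{li} study three times differentiable costs, and present their method as an alternative to algorithms that need a center or a communication network. They combine simultaneous perturbation~\cite{spall} with mirror descent. With order $n^p$ plays in period $n$, where $0\le p\le1$, their error after $n$ periods is $O(n^{-(p+1)/2})$. In terms of plays this is $O(T^{-1/2})$. Their work raises a question that it does not answer: how far can an algorithm without information exchange be improved, compared with one that has a center?

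For a single player the limits are known. The optimal exponent under third-order smoothness is $2/3$~\cite{pt}. When the third derivative is bounded in operator norm, Akhavan et al.~\cite{acpt} proved the upper bound $d^{4/3}T^{-2/3}$, and Zhang et al.~\cite{zhang} and Loginov et al.~\cite{loginov} recently matched it. Yu et al.~\cite{yu} settled the Frobenius norm case. These lower bounds apply equally with and without a center, so they cannot measure its value. A cost of forbidding communication is known for instance-dependent guarantees in multi-player bandits~\cite{ls}, and a related question is raised for matrix games in~\cite{ito}. We know of no earlier separation in the model of~\cite{li}.

The source of our separation is visible in the bias formula of~\cite{li}, where the perturbations of a player's rivals enter the bias of its own gradient estimate. We prove that no algorithm avoids this interference. Exploration is a resource that the players must share, and the best way to share it can depend on facts that only one of them can observe.

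We make three contributions. All of them assume strong monotonicity, bounded third derivatives, Gaussian noise, a common clock and large $T$.
\begin{itemize}
\item Information exchange saves at most a factor $O(d)$ in plays. One distributed algorithm achieves this near every game with an interior equilibrium and slack in the smoothness bound, even against a center designed for that neighborhood (Theorem~\ref{thm:upper}).
\item A factor of order $d$ is necessary for every $N\ge2$ and all dimensions of the players, and each broadcast bit halves it, up to constants (Theorem~\ref{thm:example}). This example has condition number $O(d^2)$ and one player with lower noise. For scalar players with equal noise, the same factor arises in a game-by-game comparison, at the cost of a much larger condition number (Proposition~\ref{prop:equal}).
\item For every known interaction graph we find the worst-case error up to absolute constants, and attain it without communication (Theorem~\ref{thm:graph}). For $N$ scalar players who all interact, it has order $N^{5/3}T^{-2/3}$. The single-player lower bounds give only $N^{4/3}T^{-2/3}$.
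\end{itemize}

Section~\ref{sec:PF} sets up the model. Section~\ref{sec:SL} develops the algorithm and the lower bounds, Section~\ref{sec:NG} applies them to network games, and Section~\ref{sec:con} closes with open questions.

\section{Problem Formulation}\label{sec:PF}
We first describe what the players may do, and then the games to be learned.

\subsection{Problem Statement}
Player $i\in\mathcal N=\{1,\dots,N\}$ has a compact convex strategy set $X_i\subset\R^{m_i}$ with nonempty interior. Put $X=\prod_iX_i$ and $d=\sum_im_i$. A game is a tuple $f$ of costs $f_i:\R^d\to\R$, and $\phi_f=(\nabla_{x_i}f_i)_{i\in\mathcal N}$. For $x\in\R^d$, we write $x_i$ for the block of player $i$ and $x^{(k)}$ for the $k$-th scalar coordinate. Vector norms are Euclidean, and derivatives carry the multilinear operator norm.

In play $t=1,\dots,T$ the players choose $x^t\in\R^d$, and player $i$ observes $f_i(x^t)+\xi_i^t$. The variables $\xi_i^t\sim N(0,\sigma_i^2)$ are independent, with $\sigma_i>0$. At the end, player $i$ outputs $\widehat x_i\in X_i$. As in~\cite{li}, plays may leave $X$; those of our algorithms stay within $o(1)$ of it. The labels, the clock, $T$, the sets $X_i$, the noise levels and the constants $L_i$ below are public. So is a random seed, which carries all randomization.

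\begin{definition}
An algorithm is \emph{centralized} if its plays and output are functions of the seed and all past observations. In a \emph{$b$-bit} algorithm, at each of $b$ prescribed moments a prescribed player broadcasts one bit. Each player's actions, bits and output are then functions of the seed, its own past observations and the bits broadcast so far. A \emph{distributed} algorithm is a $0$-bit algorithm.
\end{definition}

Let $\U$ be a class of games $g$, each with a unique Nash equilibrium $x^*(g)$. The \emph{risk} of an algorithm on $\U$ is $\sup_{g\in\U}\E_g\|\widehat x-x^*(g)\|^2$. Its infimum over centralized algorithms is $\Rc_T(\U)$, and its infimum over $b$-bit algorithms is $R^b_T(\U)$.

\begin{remark}
Distributed players have unlimited memory, and may try to signal to each other through their actions. Our lower bounds cover all such behavior. They also apply to any model that allows all noise of variance at most $\sigma_i^2$.
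\end{remark}

An undirected graph $G$ on $\mathcal N$ is an \emph{interaction graph} of $f$ if each $f_i$ depends only on $x_{[i]}$, the blocks of $i$ and its neighbors. The complete graph is always one. The \emph{stable set polytope} $\STAB(G)$ is the convex hull of the indicator vectors of the independent sets of $G$. For the complete graph it is $\{p\ge0:\sum_ip_i\le1\}$.

\subsection{Assumptions}
\begin{assumption}\label{as:smooth}
Each $f_i$ is $C^3$, and $\|D^3f_i\|\le L_i$ on $\R^d$, where $L_i>0$.
\end{assumption}
\begin{assumption}\label{as:mono}
For some $\mu>0$, $\langle\phi_f(x)-\phi_f(x'),x-x'\rangle\ge\mu\|x-x'\|^2$ for all $x,x'\in X$.
\end{assumption}

For $v\in\R^d$, let $y_f(v)$ be the unique $y\in X$ with $\langle\phi_f(y)+v,x-y\rangle\ge0$ for all $x\in X$. Then $x^*(f)=y_f(0)$; see~\cite{fp}.

\begin{definition}
A game $f$ satisfying both assumptions is \emph{regular} if $x^*(f)$ is interior to $X$ and $\|D^3f_i\|\le L_i/2$ for all $i$. Its neighborhood $\U_\eta(f)$ consists of the games $g$ that satisfy Assumption~\ref{as:smooth} and $\|D^j(g_i-f_i)\|\le\eta$ on $\R^d$ for all $i$ and $j=0,1,2$. For a finite family $\mathcal F$ of regular games, $\U_\eta(\mathcal F)=\bigcup_{f\in\mathcal F}\U_\eta(f)$.
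\end{definition}

Throughout, $\eta>0$ is fixed and sufficiently small, depending on the regular games in question. We write $A_T\lesssim A'_T$ if $A_T\le CA'_T$ for all large $T$ with an \emph{absolute} constant $C$, and $\asymp$ for a two-sided bound. The threshold on $T$ may depend on all fixed data. So may the constants in $O(\cdot)$ in the lemmas and proofs. Both are uniform over the class of games considered.

Let $J_f=D\phi_f(x^*(f))$ and $K_f=J_f^{-1}$. When $f$ is clear, write $K=K_f$ and let $K_i$ be its $d\times m_i$ block of columns belonging to player $i$. Define $\tau_i=(L_i\sigma_i^2)^{1/3}$ and
\[
B(f)=\max\{\|Kv\|^2:\|v_i\|\le\tau_i\text{ for all }i\},\qquad
V(f)=\sum_i\tau_i^2\|K_i\|_F^2,\qquad W(f)=B(f)+V(f).
\]

\begin{lemma}\label{lem:stab}
Let $f$ be regular. The games $g\in\U_\eta(f)$ satisfy Assumption~\ref{as:mono} with a common modulus. For all $x\in X$ and $v\in\R^d$ they satisfy $\|K_gv\|\le2\|K_fv\|$ and
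\begin{equation}\label{eq:lin}
K_g\phi_g(x)=x-x^*(g)+O(\|x-x^*(g)\|^2),\qquad y_g(v)=x^*(g)-K_gv+O(\|v\|^2).
\end{equation}
\end{lemma}
\begin{proof}
The map $\phi_g-\phi_f$ and its Jacobian have norm at most $\sqrt N\eta$. This gives a common modulus $\mu$, and $x^*(g)\to x^*(f)$ and $J_g\to J_f$ uniformly as $\eta\to0$. For small $\eta$ we therefore have $\|K_gJ_f\|\le2$, and $x^*(g)$ is at distance at least some $\rho>0$ from the boundary. In particular $\phi_g(x^*(g))=0$, and the first expansion is Taylor's formula.

Strong monotonicity gives $\|y_g(v)-x^*(g)\|\le\|v\|/\mu$ and $\|K_g\|\le1/\mu$. If $\|v\|<\mu\rho$, then $y_g(v)$ is interior, so $\phi_g(y_g(v))=-v$ and the second expansion follows from the first. Otherwise its remainder is at most $2\|v\|/\mu\le2\|v\|^2/(\mu^2\rho)$.
\end{proof}

\begin{example}[A hidden leader]\label{ex:leader}
Let $N\ge2$, and label the players so that $m_N$ is smallest. Then $D=d-m_N\ge d/2$. Let each $X_i$ be the unit ball. Take $\sigma_i=L_i=1$ for $i<N$, and $\sigma_N=L_N=d^{-2}$, so that $\tau_N=d^{-2}$. For $k=1,\dots,D$ define $f^k$ by
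\[
f^k_i(x)=\tfrac12\|x_i\|^2\quad(i<N),\qquad f^k_N(x)=\frac1{2d^2}\big\|x_N-d\,x^{(k)}\mathbf e_1\big\|^2,
\]
where $\mathbf e_1$ is the first basis vector of $\R^{m_N}$. Player $N$ reacts strongly to one rival coordinate, and no rival's cost reveals which. The map $\phi_{f^k}$ is linear, has norm at most $2$, and satisfies
\[
\langle\phi_{f^k}(x),x\rangle=\|x_{-N}\|^2+\frac{\|x_N\|^2}{d^2}-\frac{x^{(k)}\langle\mathbf e_1,x_N\rangle}{d}\ge\frac{\|x\|^2}{2d^2}.
\]
So $f^k$ is regular, its equilibrium is $0$, and
\begin{equation}\label{eq:K}
Kv=\big(v_{-N},\ d\,v^{(k)}\mathbf e_1+d^2v_N\big).
\end{equation}
The common factor $d^{-2}$ in $f^k_N$, $\sigma_N$ and $L_N$ is a choice of units for player $N$ that makes the game monotone. It changes neither the equilibrium nor what that player can learn.
\end{example}

\section{Stochastic Learning and Its Limits}\label{sec:SL}
We construct a distributed algorithm whose error is governed by $K$, bound the error of a center from below, and compare the two.

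\subsection{Simultaneous Perturbation in Turns}
Fix $x\in X$, and suppose that the neighbors of player $i$ stay at $x$ for $2\ell$ plays. Player $i$ draws $u_1,\dots,u_\ell$ independently and uniformly from the unit sphere of $\R^{m_i}$. It plays $x_i\pm hu_j$, observes $Y_j^\pm$, and computes
\begin{equation}\label{eq:SP}
\widehat\phi_i=\frac{m_i}{\ell}\sum_{j=1}^\ell\frac{Y_j^+-Y_j^-}{2h}\,u_j.
\end{equation}
The following bounds are standard; compare~\cite{acpt}.

\begin{lemma}\label{lem:SP}
Suppose that Assumption~\ref{as:smooth} holds, that $\|\nabla_{x_i}f_i\|\le M$ within distance $1$ of $X$, and that $h\le\min\{1,\sigma_i/(2M)\}$. Then
\[
\|\E\widehat\phi_i-\nabla_{x_i}f_i(x)\|\le\frac{L_ih^2}2,\qquad
\mathrm{Cov}(\widehat\phi_i)\preceq\frac{m_i\sigma_i^2}{\ell h^2}I,\qquad
\|\widehat\phi_i-\E\widehat\phi_i\|_{L^4}=O\Big(\frac1{h\sqrt\ell}\Big).
\]
\end{lemma}
\begin{proof}
By the divergence theorem, $\E\widehat\phi_i=\E\nabla_{x_i}f_i(x_i+hw,x_{-i})$ with $w$ uniform in the unit ball. Taylor's formula and $\E w=0$ give the first bound. Given $u_j$, the difference quotient has second moment at most $M^2+\sigma_i^2/(2h^2)\le\sigma_i^2/h^2$. Since $\E u_ju_j^\top=I/m_i$, the second bound follows. The third follows from $\E\|\sum_{j\le\ell}Z_j\|^4\le3\ell^2\E\|Z_1\|^4$ for centered i.i.d.\ vectors.
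\end{proof}

\subsection{A Distributed Newton Step}
We first define a routine $\textsc{Solve}(v)$, in which player $i$ needs to know only $v_i$. It starts from a fixed $z\in X$ and runs for $n=\lceil\log^3T\rceil$ periods. In each period the players compute~\eqref{eq:SP} at $z$, one after another, with $h=T^{-1/6}$ and $\ell=\lfloor T/(8Nn)\rfloor$. They then update
\[
z_i\leftarrow\mathcal P_{X_i}\big(z_i-\gamma(\widehat\phi_i+v_i)\big),\qquad\gamma=1/\log T,
\]
where $\mathcal P$ is the Euclidean projection. The routine returns the last $z$ and uses at most $T/4$ plays.

Let $f$ be regular, $g\in\U_\eta(f)$, and $\epsilon_T=T^{-1/3}\log^{3/2}T$. For large $T$, the map $z\mapsto\mathcal P_X(z-\gamma(\phi_g(z)+v))$ contracts $X$ by the factor $1-\gamma\mu/2$, because $\phi_g$ is Lipschitz and strongly monotone. Its fixed point is $y_g(v)$. By Lemma~\ref{lem:SP}, each gradient error is $O(\epsilon_T)$ in $L^4$. Minkowski's inequality now gives, uniformly in $v$,
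\begin{equation}\label{eq:solve}
\|\textsc{Solve}(v)-y_g(v)\|_{L^4}\le e^{-\gamma\mu n/2}\operatorname{diam}X+\frac2\mu\,O(\epsilon_T)=O(\epsilon_T).
\end{equation}

A rough estimate followed by one Newton step is a classical device, used for zeroth-order optimization in~\cite{yu}. Here no player knows the Jacobian. In Algorithm~\ref{alg} the players instead add a magnified copy of their residual to the gradient, let the game respond, and scale the response back down.

\begin{algorithm}[h]
\caption{Distributed Newton Learning}\label{alg}
\begin{algorithmic}[1]
\STATE Compute $\bar x=\textsc{Solve}(0)$.
\STATE In turn, each player $i$ computes $\widehat\phi_i$ at $\bar x$ by~\eqref{eq:SP}, with $\ell_i=\lfloor m_iT/(4d)\rfloor$ and $h_i^2=(d/T)^{1/3}\tau_i/L_i$.
\STATE Compute $\bar y=\textsc{Solve}\big((\Lambda-1)\widehat\phi\big)$, where $\Lambda=T^{1/6}$.
\STATE Each player outputs $\widehat x_i=\bar x_i+(\bar y_i-\bar x_i)/\Lambda$.
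\end{algorithmic}
\end{algorithm}

The algorithm is distributed, uses at most $T$ plays, and outputs a point of $X$. Let $\zeta=\widehat\phi-\phi_g(\bar x)$. Given $\bar x$, its blocks are independent. For large $T$, Lemma~\ref{lem:SP} gives
\begin{equation}\label{eq:zeta}
\|\E[\zeta_i\mid\bar x]\|\le\tau_i(d/T)^{1/3},\qquad
\mathrm{Cov}(\zeta_i\mid\bar x)\preceq5\tau_i^2(d/T)^{2/3}I,\qquad\|\zeta\|_{L^4}=O(T^{-1/3}).
\end{equation}

\begin{lemma}\label{lem:newton}
Let $f$ be regular and $g\in\U_\eta(f)$. Suppose that Step 2 supplies any estimate $\widehat\phi$ whose error $\zeta$ is $O(T^{-1/3})$ in $L^4$. Then
\[
\|\widehat x-x^*(g)\|_{L^2}\le2\|K_f\zeta\|_{L^2}+O(T^{-1/2}\log^3T).
\]
\end{lemma}
\begin{proof}
Write $x^*=x^*(g)$. By~\eqref{eq:solve}, both $\bar x-x^*$ and $\widehat\phi$ are $O(\epsilon_T)$ in $L^4$. Apply~\eqref{eq:solve} to Step 3, conditionally on the past, and then use~\eqref{eq:lin}. With remainders measured in $L^2$,
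\[
\bar y-x^*=-(\Lambda-1)K_g\widehat\phi+O(\Lambda^2\epsilon_T^2+\epsilon_T),\qquad
\bar x-x^*=K_g\phi_g(\bar x)+O(\epsilon_T^2).
\]
Therefore
\[
\widehat x-x^*=(1-\Lambda^{-1})(\bar x-x^*)+\Lambda^{-1}(\bar y-x^*)
=-(1-\Lambda^{-1})K_g\zeta+O(\Lambda\epsilon_T^2+\epsilon_T/\Lambda).
\]
Finally, $\|K_g\zeta\|\le2\|K_f\zeta\|$ by Lemma~\ref{lem:stab}.
\end{proof}

\subsection{Lower Bounds with a Center}
We perturb the costs with the radial cutoff that Zhang et al.~\cite{zhang} use for a single function. Fix a smooth $\psi:\R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. For a unit vector $u$ in any dimension, the derivatives of order $0$ to $3$ of $w\mapsto\langle u,w\rangle\psi(\|w\|^2)$ are bounded by an absolute constant, which we call $C_0/2$. Indeed, on the unit ball the first two derivatives of $\|w\|^2$ have norm at most $2$, and the third vanishes.

Let $f$ be regular with interaction graph $G$, and write $z=x-x^*(f)$. Let $\theta\in\R^d$ have block norms $\delta_i=\|\theta_i\|$, each a fixed multiple of $T^{-1/3}$. Define the game $f[\theta]$ by
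\begin{equation}\label{eq:bump}
f[\theta]_i(x)=f_i(x)+\langle\theta_i,z_i\rangle\,\psi\big(\|z_{[i]}\|^2/r_i^2\big),\qquad r_i^2=C_0\delta_i/L_i,
\end{equation}
with no added term if $\delta_i=0$. The $j$-th derivative of the added term is at most $C_0\delta_ir_i^{1-j}/2$. This equals $L_i/2$ for $j=3$ and tends to $0$ for $j\le2$. Hence, for large $T$, the game $f[\theta]$ lies in $\U_\eta(f)$ and has interaction graph $G$.

On a ball around $x^*(f)$ of radius of order $T^{-1/6}$ we have $\phi_{f[\theta]}=\phi_f+\theta$. This ball contains $y_f(\theta)$, so
\begin{equation}\label{eq:shift}
x^*(f[\theta])=y_f(\theta)=x^*(f)-K\theta+O(T^{-2/3}).
\end{equation}
The remainder is negligible against root mean squared errors of order $T^{-1/3}$. It therefore suffices to bound from below the Bayes risk of estimating $K\theta$.

We use two standard facts. Let $P_g$ be the law of the seed and all observations in game $g$. The chain rule gives
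\begin{equation}\label{eq:KL}
\KL(P_g\|P_{g'})=\sum_i\frac1{2\sigma_i^2}\,\E_g\sum_{t=1}^T\big(g_i(x^t)-g'_i(x^t)\big)^2.
\end{equation}
Next, let a uniform sign $\omega$ select one of two data laws $P_\pm$ with densities $\pi_\pm$. Then
\begin{equation}\label{eq:var}
\E\operatorname{Var}(\omega\mid\text{data})=1-\frac12\int\frac{(\pi_+-\pi_-)^2}{\pi_++\pi_-}
\ge1-\int(\sqrt{\pi_+}-\sqrt{\pi_-})^2\ge1-\KL(P_\pm\|P_\mp).
\end{equation}

By~\eqref{eq:bump} and~\eqref{eq:KL}, the information that a play $x$ gives about $\theta_i$ is controlled by
\[
q_i(x)=\frac{\|z_i\|^2}{r_i^2}\,\mathbf 1\{\|z_{[i]}\|\le r_i\}.
\]
The next lemma says that, in this sense, no joint perturbation does better than letting non-adjacent players take turns. Its proof is the weighted Caro--Wei argument. A scalar consequence of that argument appears in work on bandits with side observations~\cite{ms}.

\begin{lemma}\label{lem:budget}
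For all $x\in\R^d$ and all positive radii, $(q_i(x))_{i\in\mathcal N}\in\STAB(G)$.
\end{lemma}
\begin{proof}
Give the players independent exponential clocks with rates $\|z_i\|^2$; a clock of rate $0$ never rings. The players who ring strictly before all their neighbors form an independent set. If $z_i\ne0$, this set contains $i$ with probability $\|z_i\|^2/\|z_{[i]}\|^2\ge q_i(x)$. The vector of inclusion probabilities lies in $\STAB(G)$, and so does every nonnegative vector below it.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $f$ be regular with interaction graph $G$, and let $\U$ consist of the games in $\U_\eta(f)$ with interaction graph $G$. Let $s_{i,k}$ be the $k$-th largest singular value of $K_i$. For any integers $1\le k_i\le m_i$,
\[
\Rc_T(\U)\gtrsim T^{-2/3}\min_{p\in\STAB(G)}\sum_iw_ip_i^{-2/3},\qquad w_i=\tau_i^2k_i^{4/3}s_{i,k_i}^2.
\]
\end{proposition}
\begin{proof}
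Let $p$ attain the minimum $H$. All $p_i$ are positive, and first-order optimality gives
\begin{equation}\label{eq:opt}
\sum_iw_ip_i^{-5/3}q_i\le H\qquad\text{for all }q\in\STAB(G).
\end{equation}
Let $v_{i1},\dots,v_{ik_i}$ be the leading orthonormal right singular vectors of $K_i$. With independent uniform signs $\omega_{ij}$, put
\[
\theta_i=\frac{\delta_i}{\sqrt{k_i}}\sum_{j\le k_i}\omega_{ij}v_{ij},\qquad\delta_i^3=\frac{\tau_i^3k_i^2}{8C_0Tp_i}.
\]
Fix a centralized algorithm. Let $\bar q_i$ be the mean of $q_i(x^t)$ over $t$, the signs and the data. By Lemma~\ref{lem:budget} and convexity, $\bar q\in\STAB(G)$.

Flipping $\omega_{ij}$ changes only the cost of player $i$. The change is at most $2\delta_ik_i^{-1/2}|\langle v_{ij},z_i\rangle|$, and vanishes when $\|z_{[i]}\|>r_i$. By~\eqref{eq:KL} and Bessel's inequality, the divergence caused by this flip, averaged over $j$ and the signs, is at most
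\[
\frac{2\delta_i^2r_i^2T\bar q_i}{k_i^2\sigma_i^2}=\frac{2C_0\delta_i^3T\bar q_i}{k_i^2\tau_i^3}=\frac{\bar q_i}{4p_i}.
\]
Let $\Sigma_i$ be the posterior covariance of $\theta_i$. Revealing the other signs can only decrease the expected posterior variance of $\omega_{ij}$. So~\eqref{eq:var} gives $\E\operatorname{tr}\Sigma_i\ge\delta_i^2(1-\bar q_i/(4p_i))$.

The seed and the observations determine all plays. The likelihood is thus a product of $N$ factors, of which the $i$-th involves only $\theta_i$. Hence the blocks $\theta_i$ are independent under the posterior. As $\Sigma_i$ is supported on the span of the $v_{ij}$, the Bayes risk for $K\theta$ is
\[
\sum_i\E\operatorname{tr}(K_i\Sigma_iK_i^\top)\ge\sum_is_{i,k_i}^2\E\operatorname{tr}\Sigma_i
\ge(8C_0T)^{-2/3}\sum_iw_ip_i^{-2/3}\Big(1-\frac{\bar q_i}{4p_i}\Big).
\]
By~\eqref{eq:opt}, this is at least $\frac34(8C_0T)^{-2/3}H$.
\end{proof}

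\subsection{The Value of Information Exchange}
In this subsection $G$ is the complete graph.

\begin{theorem}\label{thm:upper}
Let $f$ be any regular game. Then\\
(a) $\Rc_T(\U_\eta(f))\gtrsim W(f)\,T^{-2/3}$;\\
(b) Algorithm~\ref{alg}, which does not depend on $f$, has risk $\lesssim W(f)\,(d/T)^{2/3}$ on $\U_\eta(f)$.\\
Hence there is an absolute integer $C$ such that, for every finite family $\mathcal F$ of regular games and all large $T$,
\[
R^0_{CdT}(\U_\eta(\mathcal F))\le\Rc_T(\U_\eta(\mathcal F)).
\]
\end{theorem}
\begin{proof}
(a) Choose $k_i$ to maximize $k^{4/3}s_{i,k}^2$. Since $\sum_{k\ge1}k^{-4/3}\le4$, we have $\|K_i\|_F^2\le4k_i^{4/3}s_{i,k_i}^2$. Proposition~\ref{prop:lower} and $p_i\le1$ give $\Rc_T\gtrsim V(f)T^{-2/3}$.

Next let $v$ attain $B(f)$. By convexity we may assume $\|v_i\|=\tau_i$ for all $i$. Take $\theta=\omega(8C_0T)^{-1/3}v$ with a single uniform sign $\omega$, and let $\bar q_i$ be the mean of $q_i(x^t)$ when $\omega=1$. By~\eqref{eq:KL} and Lemma~\ref{lem:budget},
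\[
\KL(P_+\|P_-)\le\sum_i\frac{2\delta_i^2r_i^2T\bar q_i}{\sigma_i^2}=\frac14\sum_i\bar q_i\le\frac14.
\]
By~\eqref{eq:var}, the Bayes risk for $K\theta$ is at least $\frac34(8C_0T)^{-2/3}B(f)$. The two bounds together prove (a).

(b) By~\eqref{eq:zeta} and the conditional independence of the blocks,
\[
\E\|K\zeta\|^2\le\big(B(f)+5V(f)\big)(d/T)^{2/3}.
\]
Now apply Lemma~\ref{lem:newton}. The last assertion follows by taking the maximum of $W$ over $\mathcal F$ in (a) and (b).
\end{proof}

The next theorem shows that the factor $d$ cannot be improved.

\begin{theorem}\label{thm:example}
Let $N\ge2$, let $m_1,\dots,m_N$ be arbitrary, and let $\U=\U_\eta(\{f^1,\dots,f^D\})$ in the setting of Example~\ref{ex:leader}. For every integer $b\ge0$,
\[
\Rc_T(\U)\asymp d^2\,T^{-2/3},\qquad R^b_T(\U)\asymp d^2\Big(\frac{\max\{1,d/2^b\}}{T}\Big)^{2/3}.
\]
In particular, every distributed algorithm needs at least of order $dT$ plays to match the risk that a center attains in $T$ plays.
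\end{theorem}
\begin{proof}
\emph{Lower bounds.} By~\eqref{eq:K}, $W(f^k)\ge d^2$. Theorem~\ref{thm:upper}(a) gives $R^b_T\ge\Rc_T\gtrsim d^2T^{-2/3}$. Since $D\ge d/2$, it remains to prove $R^b_T\gtrsim d^2(D/(2^bT))^{2/3}$.

Fix a $b$-bit algorithm, and put $\delta^3=D/(2^{b+1}C_0T)$ and $r^2=C_0\delta$. For $a\in\{0,1\}^b$, run the rules of players $1,\dots,N-1$ with the costs $\frac12\|x_i\|^2$, handing them the bits of $a$ in place of the broadcasts. Call the resulting actions $w_{t,a}\in\R^D$. They are functions of $a$, the seed and the noise of these players, and they do not depend on $k$. The numbers
\[
S_k=\E\sum_a\sum_{t=1}^T\big(w_{t,a}^{(k)}\big)^2\,\mathbf 1\{\|w_{t,a}\|\le r\},\qquad k=1,\dots,D,
\]
have sum at most $2^bTr^2$. Fix $k$ with $S_k\le2^bTr^2/D$.

Let $\theta$ have $k$-th coordinate $\delta$ and all other coordinates $0$. In the game $f^k$, the actual sequence $(x^t_{-N})_t$ equals $(w_{t,a})_t$ for the realized string $a$. Hence~\eqref{eq:KL} gives
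\[
\KL\big(P_{f^k}\|P_{f^k[\theta]}\big)\le\frac{\delta^2}2S_k\le\frac{2^bC_0\delta^3T}{2D}=\frac14.
\]
Under the uniform prior on $\{0,\theta\}$, the Bayes risk is at least $\frac3{16}\|K\theta\|^2\ge\frac3{16}d^2\delta^2$, by~\eqref{eq:var} and~\eqref{eq:K}. This is the required bound.

\emph{Upper bounds.} We use $3T$ plays, which affects only the constant. Partition $\{1,\dots,D\}$ in advance into at most $2^b$ groups of size at most $\nu=\lceil D/2^b\rceil$.

First, for each $j\le D$, the players play the $j$-th basis vector of $\R^d$ for $\lfloor T/D\rfloor$ plays. In a game from $\U_\eta(f^k)$, the cost of player $N$ there is within $\eta$ of $\frac12\mathbf 1\{j=k\}$. That player broadcasts the group of the index with the largest average observation. For $\eta<1/8$, the group contains $k$ except with probability exponentially small in $T$. The exceptional event is negligible because $X$ is bounded.

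Next the players run Algorithm~\ref{alg}, with up to $T$ additional plays in Step 2. For each $j$ in the announced group, the owner of coordinate $j$ moves that coordinate alone. It replaces $\widehat\phi^{(j)}$ by the one-dimensional estimate~\eqref{eq:SP} with $\ell=\lfloor T/(2\nu)\rfloor$ and $h=(\nu/T)^{1/6}$. Lemma~\ref{lem:SP} gives $\E(\zeta^{(j)})^2\lesssim(\nu/T)^{2/3}$ for these $j$, and still $\|\zeta\|_{L^4}=O(T^{-1/3})$. By~\eqref{eq:zeta} and $\nu\le d$, every block satisfies $\E\|\zeta_i\|^2\lesssim m_i\tau_i^2(d/T)^{2/3}$. When the group contains $k$,~\eqref{eq:K} gives
\[
\E\|K\zeta\|^2\le\E\|\zeta_{-N}\|^2+2d^4\,\E\|\zeta_N\|^2+2d^2\,\E(\zeta^{(k)})^2
\lesssim d^{5/3}T^{-2/3}+d^2(\nu/T)^{2/3}.
\]
Lemma~\ref{lem:newton} yields the bound on $R_T^b$. A center can simulate the case $2^b\ge D$, in which $\nu=1$.
\end{proof}

With scalar players, Theorem~\ref{thm:example} gives a loss of order $N$, although players $1,\dots,N-1$ do not interact at all in $f^k$. They cannot rule out the small interactions~\eqref{eq:bump}, so they must share the plays. Only player $N$ can tell who should get them. A message of $\lceil\log_2D\rceil$ bits is then as good as a center, up to a constant.

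The loss also occurs when all players have the same noise level. The games in the next family differ greatly in difficulty, so we compare algorithms game by game, as in Theorem~\ref{thm:upper}(a) and (b).

\begin{proposition}\label{prop:equal}
Let $N\ge2$, $X_i=[-1,1]$ and $\sigma_i=L_i=1$, so that $d=N$. Let $\mathcal F$ consist of the games $f_i=\frac12N^{-\lambda_i}x_i^2$, where $\lambda\in\{0,\dots,N\}^N$ has a unique largest entry. Then\\
(a) one centralized algorithm has risk $\lesssim W(f)T^{-2/3}$ on $\U_\eta(f)$ for every $f\in\mathcal F$;\\
(b) for large $T$, every distributed algorithm has risk $\gtrsim W(f)(d/T)^{2/3}$ on $\U_\eta(f)$ for some $f\in\mathcal F$.
\end{proposition}
\begin{proof}
Let $I$ be the index of the largest entry. Here $K=\operatorname{diag}(N^{\lambda_i})$, and $W(f)=2\sum_iN^{2\lambda_i}\asymp N^{2\lambda_I}$.

(a) For small $\eta$, $T$ plays at $(1,\dots,1)$ identify $I$ except with exponentially small probability. Proceed as in the preceding upper bound, with the group $\{I\}$. Then
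\[
\E\|K\zeta\|^2\lesssim N^{2\lambda_I}T^{-2/3}+N\cdot N^{2\lambda_I-2}(N/T)^{2/3}\lesssim N^{2\lambda_I}T^{-2/3}.
\]

(b) Put $\delta^3=N/(30C_0T)$ and $r^2=C_0\delta$, and define $q_i$ with radius $r$. Draw a game as follows. Choose $I$ and $l=\lambda_I$ independently and uniformly from $\{1,\dots,N\}$. Choose the other entries independently and uniformly from $\{0,\dots,l-1\}$.

Fix $t$ and the seed. The variable $Z_j=\min\{(x_j^t)^2/r^2,1\}$ is a function of $\lambda_j$ and the noise of player $j$. Let $a_{j,l}$ be its mean over that noise when $\lambda_j=l$. Put $a_l=N^{-1}\sum_ja_{j,l}\in[0,1]$ and $A_l=\sum_{l'<l}a_{l'}$. Given $(I,l)$, the $Z_j$ are independent, and
\[
\sum_{j\ne I}\E Z_j\ge\frac NlA_l-1\ge A_l-1.
\]
We have $q_I(x^t)\le Z_I\exp(1-\sum_{j\ne I}Z_j)$ and $\E e^{-Z_j}\le1-\frac12\E Z_j\le e^{-\E Z_j/2}$. Averaging over $(I,l)$ gives
\[
\E q_I(x^t)\le\frac{e^{3/2}}N\sum_{l=1}^Na_le^{-A_l/2}\le\frac{e^2}N\sum_{l=1}^N\int_{A_l}^{A_{l+1}}e^{-s/2}\,ds\le\frac{15}N.
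\]
Now average over $t$ and the seed. Some $f\in\mathcal F$ has $\E_f\sum_tq_I(x^t)\le15T/N$. Let $\theta$ have $I$-th coordinate $\delta$ and all others $0$. By~\eqref{eq:KL}, $\KL(P_f\|P_{f[\theta]})\le15\delta^2r^2T/(2N)=1/4$. As before, the Bayes risk is at least $\frac3{16}N^{2\lambda_I}\delta^2$.
\end{proof}

\section{Network Games}\label{sec:NG}
We now take the worst case over all games with a given modulus, as is usual in convergence analysis. Equilibria on the boundary are allowed here. Define
\[
H(G)=\min_{p\in\STAB(G)}\sum_i\tau_i^2\,m_i^{4/3}\,p_i^{-2/3}.
\]
With $-\log p_i$ in place of $p_i^{-2/3}$ and normalized weights, this would be K\"orner's graph entropy in the form given in~\cite{cklms}.

\begin{theorem}\label{thm:graph}
Fix a graph $G$, $\mu>0$ and $M\ge3\mu(1+\operatorname{diam}X)$, all known to the players. Let $\mathcal C$ consist of the games with interaction graph $G$ that satisfy Assumptions~\ref{as:smooth} and~\ref{as:mono} with this $\mu$, and have $\|\nabla_{x_i}f_i\|\le M$ within distance $1$ of $X$ for all $i$. Then
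\[
\Rc_T(\mathcal C)\asymp R^0_T(\mathcal C)\asymp\frac{H(G)}{\mu^2}\,T^{-2/3}.
\]
\end{theorem}
\begin{proof}
For the lower bound, take $f_i=\mu\|x_i-x_i^\circ\|^2$ with $x^\circ$ interior to $X$. For small $\eta$, the games in $\U_\eta(f)$ with interaction graph $G$ belong to $\mathcal C$. Apply Proposition~\ref{prop:lower} with $K=I/(2\mu)$ and $k_i=m_i$.

For the upper bound, write a minimizer as a convex combination $p=\sum_S\alpha_S\mathbf 1_S$ over independent sets. Use $n=\lfloor T^{3/4}\rfloor$ periods. In each period, give $\lfloor\alpha_ST/(2n)\rfloor$ pairs of plays to each $S$. During these plays the members of $S$ perturb, and the others stay at the current iterate $z^k$. Player $i$ thus computes~\eqref{eq:SP} with $\ell_i=(1+o(1))p_iT/(2n)$. Take $h_i^6=m_i^2\sigma_i^2/(L_i^2p_iT)$.

By Lemma~\ref{lem:SP}, the conditional squared bias and second moment of $\widehat\phi$ are bounded by constants $\beta^2$ and $Q$ satisfying
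\[
\beta^2=\sum_i\frac{L_i^2h_i^4}4=\frac14H(G)T^{-2/3},\qquad
Q=O(1)+\sum_i\frac{m_i^2\sigma_i^2}{\ell_ih_i^2}\lesssim nH(G)T^{-2/3}.
\]
The last step uses $nT^{-2/3}\to\infty$. Update $z^{k+1}=\mathcal P_X(z^k-\gamma_k\widehat\phi)$ with $\gamma_k=2/(\mu(k+1))$, and let $E_k=\E\|z^k-x^*\|^2$. The projection is nonexpansive and $\langle\phi(z),z-x^*\rangle\ge\mu\|z-x^*\|^2$ on $X$. With Young's inequality for the bias term, this gives
\[
E_{k+1}\le(1-\mu\gamma_k)E_k+\gamma_k\beta^2/\mu+\gamma_k^2Q.
\]
Multiply by $k(k+1)$ and sum over $k=1,\dots,n$. The sum telescopes to
\[
E_{n+1}\le\frac{\beta^2}{\mu^2}+\frac{4Q}{\mu^2(n+1)}\lesssim\frac{H(G)}{\mu^2}T^{-2/3}.\qedhere
\]
\end{proof}

This upper bound uses only that the noise is independent and centered, with variance at most $\sigma_i^2$. Table~\ref{tab} evaluates $H(G)$ in some cases. The first two rows follow from H\"older's inequality, the third from averaging over automorphisms, and the fourth from $p_i=1/2$. With one player, the second row recovers the rate of~\cite{acpt,zhang,loginov}.

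\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Interaction graph & Dimensions & $H(G)$\\
\midrule
Complete & $m_i=1$ & $N^{5/3}$\\
Complete & arbitrary & $\big(\sum_im_i^{4/5}\big)^{5/3}$\\
Vertex-transitive, independence number $\alpha$ & $m_i=1$ & $N(N/\alpha)^{2/3}$\\
Bipartite, any degrees & $m_i=1$ & between $N$ and $2^{2/3}N$\\
\bottomrule
\end{tabular}
\caption{The coefficient in Theorem~\ref{thm:graph} when all $\tau_i=1$.}\label{tab}
\end{table}

On this class, the guarantee $O(T^{-1/2})$ of~\cite{li} can thus be improved to order $T^{-2/3}$ without information exchange, and no further even with it. When all players interact, letting them perturb one at a time is already optimal up to a constant.

\section{Conclusions}\label{sec:con}
Near regular strongly monotone games, with Gaussian noise and for large $T$, giving up information exchange multiplies the number of plays by at most a constant times $d$. This order is attained for any two or more players. The loss disappears in the worst case over a monotonicity class with a known interaction graph, so that kind of analysis does not reveal it.

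In our examples some players have no influence on the costs of others, which prevents signaling through actions. It remains open how large the loss can be when all influences are bounded away from zero. It is also open how large it can be with equal noise levels and a polynomial condition number, or before $T$ reaches the asymptotic regime.

\begin{thebibliography}{99}
\bibitem{bravo} M.~Bravo, D.~Leslie and P.~Mertikopoulos. Bandit learning in concave $N$-person games. \emph{NeurIPS}, 2018.
\bibitem{dfr} D.~Drusvyatskiy, M.~Fazel and L.~J. Ratliff. Improved rates for derivative free gradient play in strongly monotone games. arXiv:2111.09456.
\bibitem{li} H.~Li, A.~Sheng, Y.~Peng and L.~Wang. Efficient distributed learning in stochastic non-cooperative games without information exchange. arXiv:2201.11324.
\bibitem{spall} J.~C. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. \emph{IEEE Transactions on Automatic Control}, 37(3):332--341, 1992.
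\bibitem{pt} B.~T. Polyak and A.~B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. \emph{Problems of Information Transmission}, 26(2):126--133, 1990.
\bibitem{acpt} A.~Akhavan, E.~Chzhen, M.~Pontil and A.~B. Tsybakov. Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm. \emph{Journal of Machine Learning Research}, 25(370):1--50, 2024.
\bibitem{zhang} H.~Zhang, W.~Wu, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li and Z.~Lin. Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276.
\bibitem{loginov} T.~Loginov, D.~Dvinskikh, N.~Tupitsa, O.~Osmanov, Y.~Dorn and A.~Gasnikov. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517.
\bibitem{yu} Q.~Yu, Y.~Wang, B.~Huang, Q.~Lei and J.~D. Lee. Stochastic zeroth-order optimization under strongly convexity and Lipschitz Hessian: minimax sample complexity. \emph{NeurIPS}, 2024.
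\bibitem{ls} A.~Liu and M.~Sellke. The Pareto frontier of instance-dependent guarantees in multi-player multi-armed bandits with no communication. arXiv:2202.09653.
\bibitem{ito} S.~Ito, H.~Luo, T.~Tsuchiya and Y.~Wu. Instance-dependent regret bounds for learning two-player zero-sum games with bandit feedback. arXiv:2502.17625.
\bibitem{fp} F.~Facchinei and J.-S. Pang. \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.
\bibitem{ms} S.~Mannor and O.~Shamir. From bandits to experts: on the value of side-observations. \emph{NeurIPS}, 2011.
\bibitem{cklms} I.~Csisz\'ar, J.~K\"orner, L.~Lov\'asz, K.~Marton and G.~Simonyi. Entropy splitting for antiblocking corners and perfect graphs. \emph{Combinatorica}, 10(1):27--40, 1990.
\end{thebibliography}
\end{document}
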